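# Second-order error for persistent homology of smooth density filtration on Rips complex

Claude

*Autonomous unpublished manuscript*

Shin [2016] gave a confidence band for the estimator of Bobrowski et al. [2014], which joins the data points into a Čech or Rips complex of fixed radius $r$ and filters them by a kernel density estimator (KDE). The band has two terms: a bootstrap quantile for the noise of the KDE, and a correction $\hat c_r$, of order $r$, for using a complex in place of the level sets. This report asks how large the error behind that correction really is.

For a compactly supported $C^2$ function and a dense enough sample, the error is $O(r^2)$. Suppose further that, above a fixed positive level, the function is Morse with distinct critical values and the sample spacing is $o(r)$. Then the birth or death at a critical point with Hessian $H$ moves up by $r^2J(H)+o(r^2)$, with $J$ defined in (1). The bottleneck error above that level is $r^2\max J(H)+o(r^2)$.

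This gives a threshold for such densities when the radius equals the bandwidth, the KDE is consistent, and the quantile has its usual order. If $nr^{d+4}/\log n\to0$, an arbitrarily small inflation of the quantile can replace the correction. If $nr^{d+4}/\log n\to\infty$ and some critical point above the fixed level is not a mode, no constant inflation suffices.

Section 1 reviews earlier work. Section 2 proves the second-order bound, and section 3 finds the exact constant. Section 4 returns to confidence bands.

## 1 Summary of Shin [2016] and related work

### 1.1 Notation and Assumptions

Balls are closed. For $S\subset\mathbb R^d$, let $S^t$ be its closed $t$-neighbourhood and $\operatorname{rad}S$ the radius of its smallest enclosing ball. To treat both complexes together, define the *size* of $S$ to be $\operatorname{rad}S$ in the Čech case and $\frac12\operatorname{diam}S$ in the Rips case. By Jung's theorem,
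$$\operatorname{size}S\le\operatorname{rad}S\le\sqrt2\operatorname{size}S .$$

For a finite set $X$, let $\Sigma(X)$ be the complex of subsets of size at most $r$. Given $g:X\to\mathbb R$, put $\Sigma_L:=\Sigma(\{y\in X:g(y)\ge L\})$, and let $\mathrm{PH}_*(X,g)$ be the diagram of this filtration. For a function $f$ on $\mathbb R^d$, $\mathrm{PH}_*(f)$ is the diagram of its upper level sets. Coefficients lie in a field.

We write $d_B^{L_0}$ for the bottleneck distance, maximized over degrees, after both modules are set to zero at levels $L\le L_0$. Thus surviving bars end at $L_0$. Put $d_B:=d_B^0$, and note that $d_B^{L_0}\le d_B$ for $L_0\geq0$.

The data $\mathscr D_n=\{X_1,\dots,X_n\}$ are i.i.d. with density $p$. Define
$$\hat p_h(x):=\frac1{nh^d\int K}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad p_h:=\mathbb E\hat p_h,\qquad \widehat{\mathrm{PH}}_*:=\mathrm{PH}_*(\mathscr D_n,\hat p_h),$$
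$$\xi_n:=\|\hat p_h-p_h\|_\infty,\qquad a_n:=\sqrt{\log n/(nh^d)}.$$

**Definition 1.** A finite set $X$ is an *$(\varepsilon,\tau)$-net for $f$* if it meets every ball of radius $\varepsilon$ contained in $\{f>\tau\}$.

**Definition 2.** The oscillation of $f$ modulo affine functions is
$$e_f(\rho):=\sup_x\ \min_{\ell\text{ affine}}\ \sup_{B_\rho(x)}|f-\ell| .$$
If $\|\nabla^2f\|\le M$, then $e_f(\rho)\le M\rho^2/2$.

**Definition 3.** For a symmetric matrix $H$,
$$J(H):=\sup\Big\{\tfrac12\sum_iw_i\,v_i^{\top}Hv_i\ :\ \sum_iw_iv_i=0,\ \ \operatorname{size}\{v_i\}\le1\Big\},\tag{1}$$
where $(w_i)$ ranges over finite probability vectors and $v_i\in\mathbb R^d$. Since $|v_i|\le2$, the function $J$ is Lipschitz.

**Assumption 1.** The density $p$ is $C^2$ with compact support, and $\|\nabla^2p\|\le M$. The kernel $K$ is nonnegative, even, Lipschitz, not identically zero, and supported in the unit ball.

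**Assumption 2.** The function $f$ is $C^2$ with compact support, and $L_0\in(0,\max f)$ is a regular value. The critical points in $\{f>L_0\}$ are nondegenerate and have distinct values. For these points we write $J_c:=J(\nabla^2f(c))$ and $J^*:=\max_cJ_c$.

#### 1.1.1 Key results

For the union of balls with $h=r$, Shin [2016] proved that the distance to $\mathrm{PH}_*(p_r)$ is at most $\xi_n+\hat c_r$, where
$$\hat c_r=\max_i\sup_{|x-X_i|\le r}|\hat p_r(x)-\hat p_r(X_i)| .$$
A Rips version is also stated there. Its argument compares different radii rather than different levels, and we do not use it.

Chazal et al. [2011] and André et al. [2024] approximate the diagram of a Lipschitz function by a nested pair of Rips complexes. Oudot and Waas [2026] showed that a single complex suffices, on spaces of curvature bounded above and for vector-valued functions. All these bounds are linear in $r$. We work only in $\mathbb R^d$, and obtain the second order and its constant.

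We use three standard facts.

* **Stability** [Chazal et al., 2009, 2016]. If two modules whose structure maps between distinct levels have finite rank are $\delta$-interleaved, their diagrams are within bottleneck distance $\delta$. In particular, changing $f$ or $g$ by at most $\delta$ moves the diagram by at most $\delta$.
* **Carrier lemma** [Björner, 1995, Lemma 10.1]. Assign to each simplex $\sigma$ a contractible subcomplex of a target complex, monotonically in $\sigma$. Any two maps that send each $\sigma$ into its assigned subcomplex are homotopic.
* **Sampling.** With probability at least $1-1/n$, every ball of probability at least a dimensional constant times $\log n/n$ contains a data point [Haussler and Welzl, 1987]. Hence
$$\mathscr D_n\text{ is an }\big(\varepsilon,\ C_d\log n/(n\varepsilon^d)\big)\text{-net for }p,\text{ for all }\varepsilon>0.\tag{2}$$
Under Assumption 1, if $h\to0$ and $a_n\to0$, Bernstein's inequality on a grid gives $\xi_n=O_P(a_n)$; see Giné and Guillou [2002].

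## 2 How to bound the error without the gradient

**Lemma 1.** *Let $f$ be continuous.*

1. *If $\operatorname{rad}S\le\rho$, then $f\ge\inf_Sf-2e_f(\rho)$ on the closed convex hull of $S$.*
2. *Given $\varepsilon>0$, every point $x$ lies in a ball $B_x$ of radius $\varepsilon$ on which $f\ge f(x)-2e_f(2\varepsilon)$.*

*Proof.* An affine function has the same infimum on $S$ and on its hull, which gives the first part. For the second, let $\ell$ be a best affine approximation on $B_{2\varepsilon}(x)$. Centre $B_x$ at distance $\varepsilon$ from $x$ in the direction of $\nabla\ell$, or in any direction if $\nabla\ell=0$. Then $B_x\subset B_{2\varepsilon}(x)$ and $\ell\ge\ell(x)$ on $B_x$. □

The next lemma is a convex case of the collapsing method of Attali et al. [2013]. We include the proof because we need the constant.

**Lemma 2.** *Let $Y$ be a finite set within Hausdorff distance $\rho$ of a nonempty compact convex set $A$. If $r>2\rho$, then $\Sigma(Y)$ is contractible.*

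*Proof.* It suffices to show that both the full simplex on $Y$ and the Rips complex collapse onto the Čech complex. In either one, group the simplices of radius greater than $r$ by their smallest enclosing ball $B=B_R(o)$.

The centre $o$ lies in $\operatorname{conv}Y\subset A^\rho$. Let $a$ be the point of $A$ nearest to $o$, and choose $y_B\in Y$ within $\rho$ of $a$. Then $|y_B-o|\le2\rho<R$. So adding or removing $y_B$ does not change the enclosing ball of a simplex in the group.

For $v\in Y\cap B$ we have $\langle v-a,o-a\rangle\le\rho|o-a|$, because $v\in A^\rho$. Hence
$$R^2\ge|v-o|^2\ge|v-a|^2-2\rho|o-a|+|o-a|^2\ge|v-a|^2-\rho^2 .$$
In the Rips case $R\le\sqrt2r$, so
$$|v-y_B|\le\sqrt{2r^2+r^2/4}+r/2=2r .$$
Thus in both cases each group splits into pairs $(\sigma,\sigma\cup\{y_B\})$.

A coface of a simplex has either the same enclosing ball or a strictly larger radius. Remove the groups by decreasing radius, and the pairs in each group by decreasing dimension. Each removal is an elementary collapse. □

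Let $\phi:|\Sigma(X)|\to\mathbb R^d$ be the map that is linear on simplices and fixes the vertices. Barycentre maps of this kind are used by Adamaszek et al. [2018] and by Oudot and Waas [2026].

**Lemma 3.** *Let $u$ be continuous with $\{u>0\}$ bounded. Let $g:X\to\mathbb R$, $\delta\ge0$ and $0<\rho<r/2$. Let $z:\mathbb R^d\to\mathbb R^d$ be any map with $|z(x)-x|\le\rho$, and write $A(S)$ for the closed convex hull of $z(S)$. Assume that:*

*(a) $u\ge\min_\sigma g-\delta$ on $\operatorname{conv}\sigma$, for every $\sigma\in\Sigma(X)$;*

*(b) for every compact convex $S\subset\{u>\delta\}$ of radius at most $2r$, each point of $A(S)$ is within $\rho$ of some $y\in X$ with $g(y)\ge\min_Su-\delta$.*

*Then $d_B(\mathrm{PH}_*(X,g),\mathrm{PH}_*(u))\le\delta+e_u(2\rho)$.*

*Proof.* Fix $\eta>0$ and put $\Delta:=\delta+e_u(2\rho)+\eta$ and $U_L:=\{u\ge L\}$. We construct a $\Delta$-interleaving. Both modules vanish at nonpositive levels, so the maps are needed only for $L>\Delta$, and the two identities only for $L>2\Delta$.

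By (a), $\phi$ maps $|\Sigma_L|$ into $U_{L-\delta}$.

For the other direction, let $Q:=U_{\delta+\eta}$, a compact set. By (b) with $S=\{x\}$, each $x\in Q$ has a point $G(x)\in X$ within $\rho$ of $z(x)$ with $g(G(x))\ge u(x)-\delta$. Choose $0<t\le\min(\rho,r-2\rho)$ such that $|u(x)-u(x')|\le\eta$ whenever $x\in Q$ and $|x-x'|\le t$. Take a finite partition of unity $(\theta_j)$ on $Q$, with $\theta_j$ supported in $B_t(x_j)$ and $x_j\in Q$. Define
$$\psi(x):=\sum_j\theta_j(x)\,[G(x_j)] .$$
The vertices with positive weight lie within $2\rho+t\le r$ of $x$, so they span a simplex. Their values are at least $u(x)-\delta-\eta$. Hence $\psi$ maps $U_L$ into $|\Sigma_{L-\delta-\eta}|$. Neither $\phi$ nor $\psi$ depends on $L$, so both commute with the inclusions.

Now let $L>2\Delta$. For $x\in U_L$, the segment from $x$ to $\phi\psi(x)$ has length at most $3\rho$, and $u\ge L-2\delta-\eta$ at both ends. By Lemma 1 it lies in $U_{L-2\Delta}$. So $\phi\psi$ is homotopic to the inclusion $U_L\subset U_{L-2\Delta}$.

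For $\sigma\in\Sigma_L$, let $S_\sigma:=(\operatorname{conv}\sigma)^t$. Its radius is at most $\sqrt2r+r/2<2r$, and $u\ge L-\delta-\eta>\delta$ on it. Put
$$Y_\sigma:=\{y\in X\cap A(S_\sigma)^\rho:\ g(y)\ge L-2\delta-\eta\}.$$
By (b) and Lemma 2, $\Sigma(Y_\sigma)$ is a contractible subcomplex of $\Sigma_{L-2\Delta}$. It increases with $\sigma$. It contains $\sigma$, since $|z(v)-v|\le\rho$. It also contains $\psi\phi(|\sigma|)$, since every $x_j$ involved lies in $S_\sigma$. By the carrier lemma, $\psi\phi$ is homotopic to the inclusion $\Sigma_L\subset\Sigma_{L-2\Delta}$.

Apply stability and let $\eta\to0$. □

**Theorem 4.** *Let $f$ be continuous with $\{f>0\}$ bounded, and let $X$ be an $(\varepsilon,\tau)$-net for $f$ with $\tau\ge0$. If $r>2\varepsilon$, then for both complexes*
$$d_B\big(\mathrm{PH}_*(X,f),\mathrm{PH}_*(f)\big)\le5e_f(3r)+\tau .$$

*Proof.* Put $e:=e_f(3r)$. We apply Lemma 3 with $u=g=f$, $\rho=\varepsilon$ and $\delta=4e+\tau$, taking $z(x)$ to be the centre of $B_x$. Condition (a) follows from Lemma 1.

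For (b), the set $\bigcup_{x\in S}B_x$ has radius at most $3r$, and $f\ge\min_Sf-2e$ on it. Its closed convex hull is $A(S)^\varepsilon$, so $f\ge\min_Sf-4e>\tau$ there. Every ball of radius $\varepsilon$ centred in $A(S)$ therefore contains a point of $X$ with a large enough value. □

## 3 How to calculate the exact error

**Theorem 5.** *Let $f$ and $L_0$ satisfy Assumption 2, and let $f_n\to f$ uniformly together with two derivatives. Let $r=r_n\to0$, and let $\mathcal X_n$ be an $(\varepsilon_n,L_0/2)$-net for $f_n$ with $\varepsilon_n/r_n\to0$. Write $c_n$ for the critical point of $f_n$ that converges to $c$. Truncate all diagrams at $L_0$.*

1. *For large $n$, the diagram $\mathrm{PH}_*(\mathcal X_n,f_n)$ consists of one bar for each bar of $\mathrm{PH}_*(f_n)$, in the same degree, together with bars of length $O(r^2)$. The endpoint corresponding to $f_n(c_n)$ is*
$$\hat T_c=f_n(c_n)+r^2J_c+o(r^2).$$
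2. *We have*
$$d_B^{L_0}\big(\mathrm{PH}_*(\mathcal X_n,f_n),\mathrm{PH}_*(f_n)\big)=r^2J^*+o(r^2).$$

*Proof.* We place the complex between the level sets of two smooth functions $f^\pm$ whose critical values are $f_n(c_n)+r^2(J_c\pm\eta)$.

Fix $\eta>0$ and write $\varepsilon=\varepsilon_n$. All claims below are for large $n$. Choose $\gamma\in(0,L_0/2)$ such that $[L_0-\gamma,L_0]$ contains no critical value of $f$, and such that $L_0$ and the critical values above it are more than $4\gamma$ apart.

Let $\nu$ be a finitely supported probability measure with mean $x$ and support of size at most $r$. Taylor's formula gives, uniformly in $\nu$,
$$\int f_n\,d\nu=f_n(x)+\tfrac12\int(v-x)^\top\nabla^2f(x)(v-x)\,d\nu(v)+o(r^2).\tag{3}$$

**Step 1: the upper function.** Choose a smooth function $\chi^+$, constant outside a compact set, such that $\chi^+\ge J(\nabla^2f)+\eta/2$ everywhere and $\chi^+=J_c+\eta$ on an open ball $N_c$ about each $c$. Put $f^+:=f_n+r^2\chi^+$. By (1) and (3), every $\nu$ as above satisfies
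$$\int f_n\,d\nu\le f^+(x).\tag{4}$$
In particular $\phi(|\Sigma_L|)\subset\{f^+\ge L\}$.

We apply Lemma 3 with $u=f^+-L_0$, $g=f_n-L_0$, $z(x)=x$, $\rho=r^{3/2}+2\varepsilon$ and $\delta=r^2(J^*+2\eta)$. Condition (a) follows from (4). To check (b), let $f^+(x)>L_0$.

* If $x\in N_c$, put $y:=x$. Then $f_n(y)=f^+(x)-r^2(J_c+\eta)$.
* Otherwise $|\nabla f_n(x)|$ is bounded below by a positive constant. Let $y$ be the point at distance $r^{3/2}$ from $x$ in the direction of the gradient. Then $f_n(y)\ge f^+(x)$.

In both cases the ball $B_y$ of Lemma 1 lies in $\{f_n>L_0/2\}$. It therefore contains a point of $\mathcal X_n$, whose value is at least $f_n(y)-O(\varepsilon^2)\ge f^+(x)-\delta$. This proves (b). Since $e_u(2\rho)=o(r^2)$, we obtain
$$d_B^{L_0}\big(\mathrm{PH}_*(\mathcal X_n,f_n),\mathrm{PH}_*(f^+)\big)\le r^2(J^*+3\eta).\tag{5}$$

The functions $f_n$ and $f^+$ converge to $f$ in $C^2$ and differ by a constant near each $c$. So their critical points above $L_0$ are exactly the $c_n$. By Morse theory, each critical value is an endpoint of exactly one bar, and all remaining endpoints equal $L_0$. By stability, the bars pair the critical points just as they do for $f$.

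Call a bar *long* if its length exceeds $\gamma/2$. By (5), the long bars of $\mathrm{PH}_*(\mathcal X_n,f_n)$ correspond bijectively to the bars of $f$, and the other bars have length at most $2r^2(J^*+3\eta)$. Each value $f(c)$ is the limit of exactly one endpoint $\hat T_c$ of a long bar. It remains to locate $\hat T_c$.

**Step 2: the lower function.** For each $c$, choose a configuration $(w_i,v_i)$ as in (1), of size at most some $\zeta<1$, with
$$\tfrac12\sum_iw_iv_i^\top\nabla^2f(c)v_i>J_c-\eta/2 .$$
Choose continuous cutoffs $\kappa_c:\mathbb R^d\to[0,1]$ with disjoint compact supports and $\kappa_c(c)=1$. For $x$ in the support of $\kappa_c$, let $\nu_x$ put mass $w_i$ at $x+r\kappa_c(x)v_i$. For all other $x$, let $\nu_x$ be the point mass at $x$.

The measure $\nu_x$ has mean $x$. Its support $S_x$ has size at most $\zeta r$ and varies continuously with $x$. By (3),
$$\int f_n\,d\nu_x=f_n(x)+r^2b(x)+o(r^2),$$
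where $b$ is continuous, compactly supported and independent of $n$. It satisfies $b\le J(\nabla^2f)$ and $b(c)>J_c-\eta/2$.

Choose a smooth $\chi^-\le b-\eta/4$, constant outside a compact set and equal to $J_c-\eta$ near each $c$. Put $f^-:=f_n+r^2\chi^-$. Then $f^-\le f^+$, the bars of $f^-$ pair the points $c_n$ as in Step 1, and
$$\int f_n\,d\nu_x\ge f^-(x)+\eta r^2/8 .\tag{6}$$

Let $f^-(x)\ge L_0$. Some $y\in S_x$ has a value at least as large as the average in (6). The ball $B_y$ then contains a point $G(x)\in\mathcal X_n$ with $f_n(G(x))\ge f^-(x)+\eta r^2/16$.

Define $\psi^-(x):=\sum_j\theta_j(x)[G(x_j)]$ using a partition of unity on $\{f^-\ge L_0\}$, as in Lemma 3. If the partition is fine enough, the vertices with positive weight lie in $(S_x)^{3\varepsilon}$ and have values at least $f^-(x)$. The set $(S_x)^{3\varepsilon}$ has size at most $\zeta r+3\varepsilon\le r$. So for every $L\ge L_0$ we have maps
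$$\{f^-\ge L\}\xrightarrow{\ \psi^-\ }|\Sigma_L|\xrightarrow{\ \phi\ }\{f^+\ge L\}.\tag{7}$$

Their composite is homotopic to the inclusion. Indeed, for $0\le s\le1$ the point $(1-s)x+s\,\phi\psi^-(x)$ is the mean of the measure
$$(1-s)\nu_x+s\sum_j\theta_j(x)\delta_{G(x_j)} .$$
This measure is supported in $(S_x)^{3\varepsilon}$, and the average of $f_n$ under it is at least $f^-(x)$. By (4), its mean lies in $\{f^+\ge L\}$.

**Step 3: locating the endpoint.** Fix $c$. Put $T:=f(c)$ and $T^\pm:=f_n(c_n)+r^2(J_c\pm\eta)$. In the degree $q$ of the bar with endpoint $T$, write
$$V_L:=H_q(\Sigma_L),\qquad W_L^\pm:=H_q(\{f^\pm\ge L\}).$$
Take levels $L,L'$ with $T-\gamma<L<T^-$ and $T^+<L'<T+\gamma$. We claim that inclusion induces isomorphisms
$$W^-_{T+\gamma}\cong W^+_{L'},\qquad W^-_L\cong W^+_{T-\gamma}.\tag{8}$$

Since $f^-\le f^+\le f^-+\gamma/2$, there is a chain
$$W^-_{s+\gamma/2}\to W^+_{s+\gamma/2}\to W^-_s\to W^+_s .$$
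For $s=T+\gamma$ and for $s=T-3\gamma/2$, the composite of two consecutive maps crosses no critical value and is an isomorphism. Hence all three maps are isomorphisms. Composing with isomorphisms across regular intervals gives (8).

Suppose $T$ is a birth. By (7) and (8), $V_L\to W^+_{T-\gamma}$ is onto. The map $V_{L'}\to W^+_{T-\gamma}$ is not onto, because it factors through $W^+_{L'}$. So $V_L$ and $V_{L'}$ have different images in $V_{T-\gamma}$. Hence some bar of $V$ contains $[T-\gamma,L]$ but not $L'$.

Suppose $T$ is a death. By (7) and (8), the map $W^-_{T+\gamma}\to V_{T+\gamma}\to V_{L'}$ is injective. The map $W^-_{T+\gamma}\to V_L$ is not injective, because it factors through $W^-_L$. Hence some bar of $V$ contains $[L',T+\gamma]$ but not $L$.

In both cases the bar is long and has an endpoint in $[L,L']$. That endpoint must be $\hat T_c$, so $T^-\le\hat T_c\le T^+$. Since $\eta$ is arbitrary, part 1 follows.

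For part 2, any matching of cost $o(1)$ must pair the long bars as above. It therefore costs at least $r^2J^*-o(r^2)$. Conversely, use this pairing and send the other bars to the diagonal. The endpoints $\hat T_c$ cost at most $r^2(J^*+\eta)$. By (5), the short bars and the endpoints paired with $L_0$ cost at most $r^2(J^*+3\eta)$. □

**Remark 6.** If $H$ has no positive eigenvalue, then $J(H)=0$. Otherwise, let $k$ be the number of positive eigenvalues and $\lambda$ the largest. Then
$$J(H)=\frac\lambda2\quad\text{(Čech)},\qquad\qquad\frac\lambda2\le J(H)\le\frac{k\lambda}{k+1}\quad\text{(Rips)}.$$
Two opposite top eigenvectors give the lower bounds. For the upper bounds, project onto the positive eigenspace, bound the variance by the squared radius, and use Jung's theorem in $\mathbb R^k$. If the positive eigenvalues are equal, a regular simplex attains the Rips upper bound. This last case is the isodiametric variance bound of Lim and McCann [2019]. A related planar constant appears as the death scale of the Rips complex of an ellipse in Adamaszek et al. [2019].

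## 4 How to calculate a shorter confidence band

Assumption 1 holds throughout this section. It gives $\|\nabla^2p_h\|\le M$ and $\|p_h-p\|_\infty\le Mh^2/2$, and $p_h\to p$ in $C^2$ as $h\to0$.

We first replace $\hat c_r$ by a second-order quantity that depends only on the data.

**Corollary 7.** *If $r>2h$, then for every data set and both complexes,*
$$d_B\big(\widehat{\mathrm{PH}}_*,\mathrm{PH}_*(p_h)\big)\le\xi_n+5e_{\hat p_h}(3r),\qquad e_{\hat p_h}(3r)\le\xi_n+\tfrac92Mr^2 .$$

*Proof.* As Shin [2016] observed, $\hat p_h(x)>0$ forces a data point within distance $h$ of $x$. So $\mathscr D_n$ is an $(h,0)$-net for $\hat p_h$. Apply Theorem 4 and stability. The second inequality follows by comparing $\hat p_h$ with $p_h$. □

Next we take the radius equal to the bandwidth, as in the original estimator.

**Theorem 8.** *Let $h=r\to0$ and $a_n\to0$.*

1. *With probability at least $1-1/n$,*
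$$d_B\big(\widehat{\mathrm{PH}}_*,\mathrm{PH}_*(p_r)\big)\le\xi_n+23Mr^2+3^dC_da_n^2 .$$
2. *If $p$ satisfies Assumption 2 and $a_n=o(r^2)$, then*
$$d_B^{L_0}\big(\widehat{\mathrm{PH}}_*,\mathrm{PH}_*(p_r)\big)=r^2\big(J^*+o_P(1)\big).$$

*Proof.* By (2), $\mathscr D_n$ is an $(r/3,\ 3^dC_da_n^2+Mr^2/2)$-net for $p_r$. Apply Theorem 4 to $p_r$. Replacing the vertex values $p_r$ by $\hat p_r$ then costs at most $\xi_n$.

For part 2, (2) also shows that $\mathscr D_n$ is an $(\varepsilon_n,L_0/2)$-net for $p_r$ with $\varepsilon_n\asymp(\log n/n)^{1/d}=o(r)$. Apply Theorem 5 with $f_n=p_r$. Its error terms are uniform over nets, since it holds for every sequence of them. Finally, $\xi_n=o_P(r^2)$. □

With $r\asymp(\log n/n)^{1/(d+4)}$, part 1 gives
$$d_B\big(\widehat{\mathrm{PH}}_*,\mathrm{PH}_*(p)\big)=O_P\big((\log n/n)^{2/(d+4)}\big).$$
So the estimator keeps the sup-norm rate of the KDE itself. A first-order bound $r+a_n$ gives at best $(\log n/n)^{1/(d+2)}$.

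Let $\hat q_n$ be a statistic with $\limsup\mathbb P(\xi_n>\hat q_n)\le\alpha$. This is the role of the bootstrap quantile in Fasy et al. [2014] and Shin [2016]. We take its validity and its order of magnitude as hypotheses.

**Corollary 9.** *Let $h=r\to0$ and $a_n\to0$, and write $D_n:=d_B(\widehat{\mathrm{PH}}_*,\mathrm{PH}_*(p_r))$.*

1. *If $nr^{d+4}/\log n\to0$ and $a_n/\hat q_n=O_P(1)$, then for every $\delta>0$,*
$$\limsup_n\mathbb P\big(D_n>(1+\delta)\hat q_n\big)\le\alpha .$$
2. *Let $nr^{d+4}/\log n\to\infty$ and $\hat q_n=O_P(a_n)$. Suppose that $p$ satisfies Assumption 2 and has a critical point above $L_0$ that is not a local maximum. Then $\mathbb P(D_n>A\hat q_n)\to1$ for every constant $A$.*

*Proof.* We have $r^2/a_n=\sqrt{nr^{d+4}/\log n}$. In the first case, Theorem 8 gives $D_n\le\xi_n+o(a_n)$ with probability tending to one. In the second, $J^*>0$ by Remark 6, so $D_n\ge r^2(J^*-o_P(1))$, while $\hat q_n=o_P(r^2)$. □

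At a fixed bandwidth, the constant $J$ becomes the mean of a limit law.

**Corollary 10.** *Let $h$ be fixed and $K\in C^2$. Suppose that $p_h$ satisfies Assumption 2, and that $p$ is bounded away from zero on $\{p_h\ge L_0/4\}$. If $d\le3$ and $r=\kappa n^{-1/4}$ with $\kappa>0$, the endpoints of the long bars of $\widehat{\mathrm{PH}}_*$ satisfy*
$$\Big(\sqrt n\,\big(\hat T_c-p_h(c)\big)\Big)_c\ \Longrightarrow\ N\big(\kappa^2(J_c)_c,\ \Gamma\big).$$
*Here $c$ ranges over the critical points of $p_h$ above $L_0$, and $\Gamma$ is the covariance matrix of $\big(K((c-X_1)/h)/(h^d\int K)\big)_c$.*

*Proof.* The uniform law of large numbers gives $\hat p_h\to p_h$ in $C^2$. By (2), with probability tending to one the data form an $(\varepsilon_n,L_0/2)$-net for $\hat p_h$ with $\varepsilon_n\asymp(\log n/n)^{1/d}=o(r)$. Theorem 5, applied along almost surely convergent subsequences, gives
$$\hat T_c=\hat p_h(c_n)+\kappa^2J_c/\sqrt n+o_P(n^{-1/2}).$$
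Since $\nabla\hat p_h(c)=O_P(n^{-1/2})$ and $c$ is nondegenerate, $\hat p_h(c_n)=\hat p_h(c)+O_P(1/n)$. The central limit theorem finishes the proof. □

### 4.1 Toy examples

**A ring.** In the setting of Theorem 5, take a planar density with one peak, one saddle and a central pit with Hessian $\lambda I$. The loop is born at the saddle and dies at the pit. To second order the peak does not move. The birth moves up by $\lambda'r^2/2$ for both complexes, where $\lambda'$ is the positive eigenvalue at the saddle. The death moves up by $\lambda r^2/2$ for Čech and by $2\lambda r^2/3$ for Rips.

**The short bars do occur.** The same pit produces Rips bars of length comparable to $r^2$ in each odd degree $2l+1\ge3$. To see this, put $\alpha_l:=\pi l/(2l+1)$, fix
$$1/\sin\alpha_{l+1}<b_1<b_2<b_3<b_4<1/\sin\alpha_l ,$$
and set $L_i:=f_n(c_n)+\lambda b_i^2r^2/2$.

Consider the circle of radius $b_4r$ about $c_n$. Sending each of its points to a nearest sample point maps its Rips complex, at a radius slightly below $r$, into $\Sigma_{L_3}$. The vertices of $\Sigma_{L_2}$ lie outside the circle of radius $b_1r$, where radial projection onto that circle is 1-Lipschitz. So $\Sigma_{L_2}$ maps into the Rips complex of the smaller circle.

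The composite changes angles by $o(1)$. It is therefore contiguous to an inclusion of Rips complexes of a circle, at two angular scales strictly between $2\alpha_l$ and $2\alpha_{l+1}$. By Adamaszek and Adams [2017], this inclusion is a homotopy equivalence between spaces of the homotopy type of $S^{2l+1}$. Hence $H_{2l+1}(\Sigma_{L_3})\to H_{2l+1}(\Sigma_{L_2})$ is nonzero. For $l=1$ this gives a three-dimensional bar longer than $0.11\lambda r^2$ for large $n$. We do not determine the short bars for a general Hessian.

**The condition $r>2\varepsilon$ cannot be relaxed for Čech.** Let $f$ be a smooth, radially decreasing planar bump, placed and scaled so that $f(0)=1$ and $\nabla f(0)=(0,1)$. Fix a ratio $r/\varepsilon<2$. Choose $t<r$ and $\varrho$, both proportional to $r$, with
$$\sqrt{\varrho^2-t^2}<r<\varrho<2\varepsilon-2t .$$
Let $\Omega$ be the part of the open disc of radius $\varrho$ about $o=(0,t)$ that lies above the line $x_2=-t$. Its height is less than $2\varepsilon$, so a fine enough finite set $X$ outside $\Omega$ is an $(\varepsilon,0)$-net for $f$. Include in $X$ a fine subset of the arc of $\partial\Omega$ in $\{x_2\ge0\}$, with both its endpoints.

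For a large constant $C$ and all levels between $1-t+Cr^2$ and $1-Cr^2$, the union of balls contains this arc and its chord but misses $o$. The Čech filtration thus has a one-dimensional bar of length at least $t-2Cr^2$, while $f$ has none. For every ratio below 2, the error can therefore be of first order.
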